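# Batch Value-function Selection Needs the Whole Tournament

Claude

*Autonomous unpublished manuscript*

## Abstract

The BVFT algorithm of Xie and Jiang (2021) learns $Q^\star$ from exploratory batch data under realizability alone, by comparing every pair of candidate functions. We prove that none of these comparisons can be dropped. Suppose each candidate is scored by an arbitrary function of the data, of itself, and of its neighbors in a graph $G$, and the best score wins. Under the assumptions of BVFT, the best success probability that can be guaranteed with a sample size independent of the number of states is exactly $1/\alpha(G)$, where $\alpha(G)$ is the independence number. Omitting one comparison thus lowers the guarantee from $1$ to $1/2$. For the empty graph, the result says that batch reinforcement learning has no validation loss: in the worst case, scoring candidates one at a time does no better than guessing until the dataset has $\Omega(\sqrt{|\mathcal S|})$ transitions.

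## 1 Introduction

Does batch reinforcement learning (RL) have a validation loss? In supervised learning, one computes a number for each candidate on held-out data and keeps the candidate with the smallest number. Xie and Jiang (2021) showed that $Q^\star$ can also be selected from an arbitrary list of candidates, provided the data is exploratory. Their Batch Value-Function Tournament (BVFT), however, plays every candidate against every other. The obvious replacement, the Bellman error, cannot be estimated from single transitions. This leaves open whether a better loss, or at least a much sparser tournament, could give the same guarantee.

We show that neither exists, and we determine what every partial tournament can achieve. Let $G$ be the graph of permitted comparisons among $m$ candidates. With a sample size independent of $|\mathcal S|$, the optimal worst-case probability of selecting a near-optimal candidate is
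$$1/\alpha(G).$$
A validation loss therefore achieves $1/m$, as does a random guess. Constant success probability needs $\Omega(m^2)$ comparisons, and success probability above $1/2$ needs all $\binom m2$. The lower bound holds for every discount factor in $(0,1)$, with two actions, exact realizability, uniformly distributed data and known rewards. The scores may be randomized and need not be sample averages or efficiently computable.

The reason is that correct comparisons can be very far from transitive. We construct one random dataset and a pool of functions in which many small groups each look like a realizable instance. The member that plays $Q^\star$ in each group can be prescribed at will. If we prescribe it at random, no ranking of the pool agrees with it much more often than chance.

Our results concern comparison schedules fixed in advance, and independent transitions as in BVFT. Section 8.3 discusses both restrictions.

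## 2 Related Work

**Tournaments for Value Functions** BVFT was extended to policy evaluation by Zhang and Jiang (2021), who note its quadratic cost in $m$. LSTD-Tournament (Liu et al., 2025) and pairwise Bellman validation (van der Laan et al., 2026) change the pairwise statistic and the coverage condition. All of these methods score a candidate by its worst result against the others. To our knowledge, no earlier result shows that this shared structure is necessary.

**Validation Losses** The squared temporal-difference error is biased (Baird, 1995), and the Bellman error is not learnable from single transitions (Sutton and Barto, 2018, Section 11.6; Jiang, 2019). Fujimoto et al. (2022) show that Bellman error can be a poor proxy for value error, and Dann et al. (2018) prove an exponential lower bound for a family of Bellman backup algorithms. These are the closest negative results, and each concerns a particular objective or algorithm. Unlearnability of one error measure does not exclude a good loss: in regression, squared loss ranks predictors without revealing their distances from the truth.

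Several losses do work when an auxiliary function class is expressive enough (Antos et al., 2008; Farahmand and Szepesvári, 2011; Zitovsky et al., 2023). Our theorem shows that some additional assumption is unavoidable for them.

**Lower Bounds** Foster et al. (2022), Jia et al. (2024) and Liu et al. (2026) rule out all algorithms under weaker notions of coverage. Our instances satisfy the assumptions of BVFT and are therefore learnable, so the argument has to separate one kind of algorithm from another. From the first two papers we borrow the device of hiding random labels in a state space so large that no state is seen twice.

**Tools from Other Areas** Our construction is an analogue of McGarvey's (1953) theorem that every tournament arises from majority voting. Lemma 8 adapts the counting argument of Erdős and Moon (1965). Lemma 10 uses the known fact that consistent marginals extend to a signed measure (see Abramsky and Brandenburger, 2011). Theorem 4(b) combines correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007) with the random rounding used in replicable learning (Impagliazzo et al., 2022).

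## 3 Preliminaries

### 3.1 MDPs and Batch Data

We consider finite MDPs $(\mathcal S,\mathcal A,P,R,\gamma,d_0)$ with $R:\mathcal S\times\mathcal A\to[0,1]$ and $\gamma\in(0,1)$. Let $V_{\max}=1/(1-\gamma)$, and let $J(\pi)$ be the expected discounted return from $d_0$. For $f:\mathcal S\times\mathcal A\to[0,V_{\max}]$, write $\pi_f$ for its greedy policy and $V_f(s)=\max_a f(s,a)$. The function $Q^\star$ is the unique fixed point of
$$(\mathcal Tf)(s,a)=R(s,a)+\gamma\,\mathbb E_{s'\sim P(s,a)}V_f(s').$$
We call $f$ *$\epsilon$-good* if $J(\pi^\star)-J(\pi_f)\le\epsilon V_{\max}$.

The dataset $D$ has $n\ge1$ independent tuples $(s,a,r,s')$, with $(s,a)\sim\mu$, $r=R(s,a)$ and $s'\sim P(s,a)$. We use the coverage condition of Xie and Jiang (2021), which goes back to Munos (2003).

**Assumption 1.** The distribution $\mu$ has full support. For all $s,a,s'$,
$$\mu(a|s)\ge1/C_{\mathcal A},\qquad P(s'|s,a)\le C_{\mathcal S}\,\mu(s'),\qquad d_0(s)\le C_{\mathcal S}\,\mu(s).$$

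Put $C=C_{\mathcal S}C_{\mathcal A}$ and $\Lambda=2\sqrt C/(1-\gamma)$, and let $\|\cdot\|$ be the $L_2(\mu)$ norm. The following standard bounds are proved in Appendix A.

**Lemma 1.** Under Assumption 1, every $f$ satisfies

- (a) $\mathbb E_\mu[(V_f(s')-V_{Q^\star}(s'))^2]\le C\|f-Q^\star\|^2$;
- (b) $\|f-Q^\star\|\le\frac\Lambda2\|f-\mathcal Tf\|$;
- (c) $J(\pi^\star)-J(\pi_f)\le\Lambda\|f-Q^\star\|$.

### 3.2 Tournaments on a Graph

An *instance* consists of an MDP and a distribution $\mu$ that satisfy Assumption 1, together with candidates $f_1,\dots,f_m:\mathcal S\times\mathcal A\to[0,V_{\max}]$, one of which equals $Q^\star$. We refer to the indices as *slots*.

**Definition 1.** Let $G$ be a graph on $\{1,\dots,m\}$. A *$G$-tournament* gives each slot $i$ a score
$$L_i\big(D,\ f_i,\ (f_j)_{j\text{ adjacent to }i},\ \omega\big)$$
in a totally ordered set, where $\omega$ is a shared random seed. It returns the candidate with the smallest score, breaking ties by slot. It *succeeds* if that candidate is $\epsilon$-good. A *validation loss* is a $G$-tournament for the graph with no edges.

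The functions $L_i$ are arbitrary. In our lower bounds they may also depend on $\mathcal S,\mathcal A,R,\gamma,d_0,\mu,C$ and $\epsilon$. Only $P$ and the non-adjacent candidates are hidden. Random tie-breaking can be built into the scores. BVFT is a tournament on the complete graph.

## 4 The Value of a Partial Tournament

Our main result is the following lower bound.

**Theorem 2.** Fix an integer $t\ge2$ and $\gamma,\eta\in(0,1)$. There are $\epsilon,c>0$, depending only on $(t,\gamma,\eta)$, with the following property. Let $\alpha(G)\ge t$, $|\mathcal A|=2$ and $n\le c\sqrt{|\mathcal S|}$. For every $G$-tournament there is an instance with uniform $\mu$ and $d_0$, and with
$$C_{\mathcal A}=2,\qquad C_{\mathcal S}=11\cdot3^t/\gamma^2,$$
on which it succeeds with probability at most $1/t+\eta$. For fixed $t$, both $1/(\epsilon V_{\max})$ and $1/c$ are bounded by polynomials in $1/\gamma$ and $1/\eta$.

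None of the constants depends on $m$ or $|\mathcal S|$. On the same instances, BVFT succeeds with probability $1-\delta$ from $\tilde O\big(C^2\ln(m/\delta)/(\epsilon^4(1-\gamma)^8)\big)$ samples (Xie and Jiang, 2021, Theorem 2).

The lower bound is attained for every graph.

**Theorem 3.** For every $G$ and $\epsilon,\eta\in(0,1)$, some $G$-tournament succeeds on every instance with probability at least $(1-\eta)/\alpha(G)$. Its sample size depends only on $(m,C,\gamma,\epsilon,\eta)$.

Together, the two theorems identify $1/\alpha(G)$ as the supremum of the success probabilities that can be guaranteed, for all $C$ and $\epsilon$, with a sample size independent of $|\mathcal S|$.

For two candidates, Theorem 2 reduces every validation loss to a coin flip once $\gamma^2C\ge198$. The next result shows that this threshold has the right order. It also shows that a positive failure probability remains for every $C_{\mathcal S}>1$.

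**Theorem 4.** Let $m=2$.

- (a) For every $\gamma\in(0,1)$ and $C_{\mathcal S}>1$, there are $\epsilon,c>0$ such that the following holds. If $n\le c\sqrt{|\mathcal S|}$, every validation loss fails with probability at least $\gamma\min\{C_{\mathcal S}-1,1\}/1200$ on some instance with two actions and uniform $\mu$.
- (b) Suppose $W:=(\gamma^2C)^{-1/3}\ge2$. For every $\epsilon\in(0,1)$, some validation loss with $n=O(W\Lambda^2/\epsilon^2)$ fails with probability $O(W^{-1}\ln W)$ on every instance.

Section 5 reduces the lower bounds to a problem about finitely many random variables. Sections 6 and 7 prove Theorems 2 and 3. Theorem 4 is proved in Appendix B.

## 5 Hard Instances from Intransitive Comparisons

We need two objects. The first prescribes who should win in each group of candidates. The second supplies values that make each prescribed winner satisfy a Bellman equation.

**Definition 2.** A *design of order $t$* consists of a finite pool $\Omega=\Omega_1\sqcup\dots\sqcup\Omega_t$ and a family $\mathcal B$ of *blocks*. Each block $B$ contains one element of each $\Omega_i$ and has a *winner* $w(B)\in B$. The *value* $\operatorname{val}(\mathcal B)$ is the maximum, over linear orders of $\Omega$, of the fraction of blocks whose first element is their winner.

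**Definition 3.** A *$K$-template* for a design is a finitely supported random triple $(z,z',g)$, with *labels* $z,z'\in(\frac12\mathbb Z)^\Omega$ and $g\in\mathbb R$. For each block $B$ with winner $w$, it must satisfy:

- **(T1)** $\mathbb E[g+\gamma z'_w\mid z_B]=z_w$.
- **(T2)** $\Pr(z'_B=x\mid z_B)\le K\Pr(z_B=x)$ for all $x$.
- **(T3)** $\mathbb Ez_w=0$, and $\Pr(z_jz_w<0)>0$ for every $j\in B\setminus\{w\}$.

The labels $z_j$ and $z'_j$ encode the values of candidate $j$ at a state and at its successor, and $g$ encodes the successor's expected reward. The three conditions will give realizability, coverage and suboptimality of the losers. It matters that (T1) conditions only on the labels in $B$, since this lets different blocks have different winners.

Subtracting a constant $b$ from all labels and $(1-\gamma)b$ from $g$ preserves (T1) and (T2). We may therefore center the labels at the end of a construction.

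### 5.1 Warm Up: A Cycle of Four

Let $\gamma=3/4$ and $\Omega=\mathbb Z_4$, split by parity. The blocks are $\{j,j+1\}$, with winner $j$. No order puts every $j$ before $j+1$, so the value is $3/4$.

Take independent $z_j$, uniform on $\{-1,0,1\}$, and set
$$z'_j=\operatorname{sgn}(z_j-z_{j+1}),\qquad g=\tfrac12\sum_jz_j-\tfrac34\sum_jz'_j.$$
For $l\ne j$ we have $\mathbb E[\operatorname{sgn}(z_j-z_l)\mid z_j]=\frac23z_j$. Hence
$$\mathbb E\big[g+\tfrac34z'_0\mid z_0,z_1\big]=\tfrac12(z_0+z_1)-\tfrac34\big(\tfrac23z_1-\tfrac23z_0\big)=z_0.$$
By symmetry this is a $9$-template. The next proposition then shows that, with $C_{\mathcal S}=10$, every validation loss picks the wrong one of two candidates with probability nearly $1/4$.

### 5.2 The General Case

**Proposition 5.** Suppose a design of order $t\ge2$ has a $K$-template. Let $C_{\mathcal S}>K$ and $\eta\in(0,1)$. There are $\epsilon,c>0$, given in (1), such that the following holds. If $\alpha(G)\ge t$ and $n\le c\sqrt{|\mathcal S|}$, then every $G$-tournament succeeds with probability at most $\operatorname{val}(\mathcal B)+\eta$ on some instance with two actions, uniform $\mu$ and $d_0$, and coefficient $C_{\mathcal S}$.

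#### 5.2.1 The Instances

Write $S=|\mathcal S|$ and $\mathcal A=\{1,2\}$. Choose $\rho\in(0,1/2]$ with $K(1+\rho)/(1-\rho)^2\le C_{\mathcal S}$. Let $M$ bound the absolute values of $g$ and of all labels. Put
$$\Delta=\frac{\rho}{2M},\qquad\kappa=\frac{\gamma}{2(1-\gamma)},$$
so that $\kappa=\gamma(\frac12+\kappa)$.

A *profile* is a triple $(r,\sigma,z)$. In a random profile the three parts are independent, with $r\sim\operatorname{Ber}(1/2)$, $\sigma\sim\operatorname{Ber}(\rho)$ and $z$ drawn from the template. Action $a$ is *idle* if $\sigma=1$ and $a=2$. Given a profile and an action, the next profile has $\sigma'=0$, and its other parts are drawn as follows.

- If the action is not idle, draw $(z',g)$ from the template conditionally on $z$. Then draw $r'\sim\operatorname{Ber}(\frac12+\Delta g)$.
- If the action is idle, draw an independent fair bit $r'$ and an independent copy $z'$ of $z$.

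For a block $B$, the *type* of a profile is $\tau=(r,\sigma,z_B)$. Let $p(\tau)$ be its law, and let $\bar P(\tau'|\tau,a)$ be the induced conditional law of the next type. By (T2), $\bar P$ is supported on types with $p>0$, and we consider only such types. Let $p_{\min}$ be the smallest $p(\tau)$ over all blocks and types, and set
$$\epsilon V_{\max}=\gamma\Delta p_{\min}/5,\qquad c=\eta\rho p_{\min}/4.\tag{1}$$

Fix $B$ and assign a type $\tau(s)$ to every state. Let $S_\tau$ be the number of states of type $\tau$. Call the assignment *balanced* if $S_\tau\ge(1-\rho)p(\tau)S$ for all $\tau$. For a balanced assignment, define
$$R(s,a)=r(s),\qquad P(s'|s,a)=\frac{\bar P(\tau(s')|\tau(s),a)}{S_{\tau(s')}},\tag{2}$$
$$f_j(s,a)=r(s)+\kappa+\gamma\Delta z_j(s)\,\mathbf 1\{a\text{ is not idle at }s\}\qquad(j\in B).\tag{3}$$
Since $|\gamma\Delta z_j|\le\kappa$ and $1+2\kappa=V_{\max}$, these functions take values in $[0,V_{\max}]$.

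Fix $t$ pairwise non-adjacent slots. In the $i$-th of them, place the function $f_j$ with $j\in B\cap\Omega_i$. In every other slot, place the *filler* $(s,a)\mapsto\mathbf 1\{a=2\}$.

**Lemma 6.** For every balanced assignment, Assumption 1 holds with uniform $\mu$ and $d_0$, with $C_{\mathcal A}=2$, and with the given $C_{\mathcal S}$. Moreover $Q^\star=f_{w(B)}$, and no other candidate is $\epsilon$-good.

*Proof.* Each value of $r'$ has conditional probability at most $(1+\rho)/2$. By (T2) and $K\ge1$,
$$\bar P(\tau'|\tau,a)\le K\,\frac{1+\rho}{1-\rho}\,p(\tau').$$
Balance then gives $P(s'|s,a)\le C_{\mathcal S}/S$. The other parts of Assumption 1 follow from uniformity.

Write $w=w(B)$. No action is idle at a successor state. So for an action that is not idle, (T1) gives
$$\begin{aligned}(\mathcal Tf_w)(s,a)&=r(s)+\gamma\,\mathbb E[r'+\kappa+\gamma\Delta z'_w\mid\tau(s),a]\\&=r(s)+\kappa+\gamma\Delta\,\mathbb E[g+\gamma z'_w\mid z_B=z_B(s)]=f_w(s,a).\end{aligned}$$
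For an idle action both sides equal $r(s)+\kappa$, because $\mathbb Ez_w=0$. Thus $f_w=Q^\star$.

By (T3), each loser $j$ has a type with $\sigma=1$ and $z_jz_w<0$, and there its greedy action is wrong. Condition (T3) also gives a type with $\sigma=1$ and $z_w>0$, and there the filler's greedy action is wrong. In either case the wrong action loses $\gamma\Delta|z_w|\ge\gamma\Delta/2$, on at least a $p_{\min}/2$ fraction of the states. The corresponding policy $\pi$ therefore satisfies
$$J(\pi^\star)-J(\pi)\ge\mathbb E_{s\sim d_0}[V_{Q^\star}(s)-Q^\star(s,\pi(s))]\ge\gamma\Delta p_{\min}/4>\epsilon V_{\max}.\qquad\square$$

#### 5.2.2 One Dataset for All Blocks

We compare two experiments.

The *real experiment* $\mathbb P_B$ assigns independent types with law $p$ to the states. It then draws $D$ using uniform $\mu$ and (2), by first drawing the type of each successor and then a uniform state of that type. It aborts if the drawn type is absent, which can happen only for an unbalanced assignment.

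The *planted experiment* $\mathbb Q$ does not depend on any block. It chooses $2n$ distinct states $s_1,s'_1,\dots,s_n,s'_n$ uniformly. Independently for each $i$, it draws a random profile for $s_i$, a uniform action $a_i$, and a next profile for $s'_i$. All other states receive independent random profiles. This determines $R$, $D$, and, through (3), a function $f_j$ for *every* $j\in\Omega$. Let $\mathbb Q_B$ be the resulting law of the $B$-types and $D$.

**Lemma 7.** If $n\le c\sqrt S$, then $\operatorname{TV}(\mathbb Q_B,\mathbb P_B)\le\eta/2$ and $\mathbb P_B(\text{unbalanced})\le\eta/2$.

*Proof.* The hypothesis implies $S\ge4n$ and $S\ge c^{-2}$. Consider an outcome in the support of $\mathbb Q_B$, and write $\tau'_i=\tau(s'_i)$. Its two probabilities share the factor
$$\prod_sp(\tau(s))\prod_i\tfrac12\bar P(\tau'_i|\tau(s_i),a_i).$$
The remaining factor is $\prod_{l=0}^{2n-1}(S-l)^{-1}\prod_ip(\tau'_i)^{-1}$ under $\mathbb Q_B$, and $\prod_i(S\,S_{\tau'_i})^{-1}$ under $\mathbb P_B$. Hence
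$$\operatorname{KL}(\mathbb Q_B\|\mathbb P_B)=-\sum_{l=0}^{2n-1}\ln\Big(1-\frac lS\Big)+\sum_{i=1}^n\mathbb E_{\mathbb Q}\ln\frac{S_{\tau'_i}}{S\,p(\tau'_i)}.$$
The first term is at most $4n^2/S$. Given the sampled states and their types, each $S_\tau$ has mean at most $Sp(\tau)+2n$. By Jensen's inequality, the second term is at most $2n^2/(Sp_{\min})$. Pinsker's inequality now gives
$$\operatorname{TV}(\mathbb Q_B,\mathbb P_B)\le\sqrt{3n^2/(Sp_{\min})}\le\eta/2.$$

There are at most $1/p_{\min}$ types. By Chebyshev's inequality and a union bound, the probability of imbalance is at most $1/(\rho^2p_{\min}^2S)\le\eta^2/16$. $\square$

#### 5.2.3 Proof of Proposition 5

Run the planted experiment with an independent seed. Give each $j\in\Omega_i$ the score that $f_j$ receives in the $i$-th selected slot. All neighbors of that slot hold fillers, so this score does not depend on which block contains $j$.

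Order $\Omega$ by score, breaking ties first by slot and then in a fixed way. Let $E_B$ be the event that $w(B)$ comes first in $B$. On every outcome, at most a $\operatorname{val}(\mathcal B)$ fraction of these events occur. So some block has $\mathbb Q(E_B)\le\operatorname{val}(\mathcal B)$.

The event $E_B$ is determined by the $B$-types, $D$ and the seed. By Lemma 7,
$$\mathbb P_B(\text{balanced and not }E_B)\ge1-\operatorname{val}(\mathcal B)-\eta.$$
Thus, for some fixed balanced assignment, $E_B$ has probability at most $\operatorname{val}(\mathcal B)+\eta$. By Lemma 6 this assignment is an instance, and the tournament can succeed on it only when $E_B$ occurs. $\square$

## 6 Proof of Theorem 2

Call a design *linear* if any two of its blocks share at most one element. The proof has two parts:

- Some linear design has value close to $1/t$.
- Every linear design has a template whose constant $K$ depends only on $t$ and $\gamma$.

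### 6.1 A Design That No Ranking Explains

**Lemma 8.** There is a linear design of order $t$ with value at most $1/t+\eta$, with $|\Omega|=tq$ and $|\mathcal B|=q^2$ for some $q=O(t\eta^{-2}\ln(t/\eta))$.

*Proof.* Take a prime $q\ge t$ of the stated size with $2\eta^2q>t\ln(tq)$. Let $\Omega_i=\{i\}\times\mathbb F_q$. For $x,y\in\mathbb F_q$, form the block $\{(i,x+iy):1\le i\le t\}$. Two distinct lines meet at most once, so the design is linear.

Choose the winners independently and uniformly. For a fixed order, the number of blocks whose winner comes first is $\operatorname{Bin}(q^2,1/t)$. By Hoeffding's inequality, the probability that some order exceeds the fraction $1/t+\eta$ is at most $(tq)!\,e^{-2\eta^2q^2}<1$. $\square$

### 6.2 A Template for Every Linear Design

**Technical Challenge & Proof Idea** Condition (T1) prescribes the conditional mean of one variable $g$ on many overlapping blocks. These prescriptions must agree wherever two blocks meet. In other words, the label of a single candidate must predict $z_w-\gamma z'_w$ in the same way whoever the winner is.

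We arrange this by making the candidates almost always differ by at most one unit. At the successor, we magnify their differences by about $1/\gamma$ on average, which cancels the discount. A rare second mode covers the magnified labels and gives $z$ full support. Full support then lets us glue the prescriptions into a single $g$.

Let $N=\lceil2/\gamma\rceil$ and $\beta=1/(N^2+1)$. Let $\lambda$ be the law on $\{0,\dots,N\}$ that has mass $1/3$ at each endpoint and spreads the remaining mass evenly. For $x\in\{0,\dots,N-1\}$, define
$$F_x=\mathbb E_{(u,v)\sim\lambda\otimes\lambda}\big[(u-v)\mathbf 1\{v\le x<u\}\big],\qquad b_x=\frac{1+4F_x/N}{\gamma N}.$$
The event $v\le x<u$ has probability at most $1/4$. So $0\le F_x\le N/4$ and $b_x\in[0,1]$. Draw $(z,z')$ in one of two modes.

- *Scattered mode*, with probability $\beta$. The $z_j$ are independent with law $\lambda$, and $z'=0$.
- *Clustered mode*, with probability $1-\beta$. Draw $\zeta$ uniformly from $\{0,\dots,N-1\}$, draw independent fair bits $(\xi_j)_{j\in\Omega}$, and set $z_j=\zeta+\xi_j$. Set $z'=N\xi$ with probability $b_\zeta$, and $z'=0$ otherwise.

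The pairs $(z_j,z'_j)$ are exchangeable. Let $\bar y$ be the common mean of $z_j-\gamma z'_j$, and put $y_j=z_j-\gamma z'_j-\bar y$.

**Lemma 9.** For all $j,l\in\Omega$, we have $\mathbb E[y_j\mid z_l]=\mathbb E[y_l\mid z_l]$.

*Proof.* Let $j\ne l$. Both variables have mean zero, so it suffices to show that $\mathbb E[(y_l-y_j)\mathbf 1\{z_l>x\}]=0$ for $x=0,\dots,N-1$. By exchangeability, the event that both labels exceed $x$ contributes zero. What remains is the event $z_j\le x<z_l$. In the clustered mode, this event means $\zeta=x$, $\xi_j=0$ and $\xi_l=1$. The expectation therefore equals
$$\beta F_x+\frac{1-\beta}{4N}(1-\gamma Nb_x)=\beta F_x-\frac{1-\beta}{N^2}F_x=0.\qquad\square$$

**Lemma 10.** Every linear design of order $t$ has a $K$-template with $K\le10\cdot3^t/\gamma^2$. Its labels and $g$ are bounded in absolute value by $(|\Omega|+|\mathcal B|)N^{O(t)}$.

*Proof.* Write $\lambda^B$ and $\lambda^\Omega$ for product measures, and $\mathbb E_\lambda$ for expectation over $x\sim\lambda^\Omega$. Define
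$$\psi_B(x_B)=\frac{\mathbb E[y_{w(B)}\mathbf 1\{z_B=x_B\}]}{\lambda^B(x_B)},\qquad\psi(u)=\frac{\mathbb E[y_l\mathbf 1\{z_l=u\}]}{\lambda(u)}.$$
The function $\psi$ does not depend on $l$, and it has mean zero under $\lambda$. Lemma 9 gives
$$\mathbb E_\lambda[\psi_B(x_B)\mid x_l]=\psi(x_l)\qquad\text{for all }l\in B.\tag{4}$$
Now set
$$\Psi(x)=\sum_{l\in\Omega}\psi(x_l)+\sum_{B\in\mathcal B}\Big[\psi_B(x_B)-\sum_{l\in B}\psi(x_l)\Big].$$
By (4), each bracket has conditional mean zero given any single coordinate. Fix a block $B$. Every other block shares at most one coordinate with $B$, so its bracket has conditional mean zero given $x_B$. It follows that
$$\mathbb E_\lambda[\Psi(x)\mid x_B]=\psi_B(x_B).\tag{5}$$

The law $\nu$ of $z$ satisfies $\nu\ge\beta\lambda^\Omega$. We may therefore define
$$g=\bar y+\Psi(z)\,\frac{\lambda^\Omega(z)}{\nu(z)}.$$
By (5), for every $x_B$,
$$\mathbb E[(g-\bar y)\mathbf 1\{z_B=x_B\}]=\lambda^B(x_B)\psi_B(x_B)=\mathbb E[y_{w(B)}\mathbf 1\{z_B=x_B\}].$$
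This is (T1).

For (T2), note that $z'_B\in\{0,N\}^B$, and that $z_B$ takes each such value with probability at least $\beta3^{-t}$. We can thus take $K=3^t(N^2+1)$, which is at most $10\cdot3^t/\gamma^2$ because $N\le3/\gamma$.

Each $z_j$ is symmetric about $N/2$, and $z$ has full support. So (T3) holds after centering the labels at $N/2$. The bound on $g$ follows from $|y_j|\le2N$, $\lambda\ge1/(3N)$ and $\lambda^\Omega/\nu\le N^2+1$. $\square$

**Proof of Theorem 2.** Take the design of Lemma 8 with accuracy $\eta/2$, and its template from Lemma 10. Apply Proposition 5 with accuracy $\eta/2$ and $\rho=1/40$. This choice is valid because $(1+\rho)/(1-\rho)^2<1.1$.

For fixed $t$, the bound $M$ is polynomial in $1/\gamma$ and $1/\eta$. Also $p_{\min}\ge\frac12\rho\beta(3N)^{-t}$. The claims about $\epsilon$ and $c$ now follow from (1). $\square$

## 7 Proof of Theorem 3

We make every comparison eliminate one of its two participants, so that the survivors form an independent set. The difficulty is that good candidates might eliminate one another. A random threshold prevents this from removing all of them.

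We use the pairwise statistic of BVFT. For a resolution $\xi$, it associates with $\{f_i,f_j\}$ a partition of $\mathcal S\times\mathcal A$ such that, on each cell, each of the two functions is within $\xi$ of a constant. Let $\Pi$ be the $L_2(\mu)$ projection onto functions that are constant on cells, and put $E_{ij}=\|f_i-\Pi\mathcal Tf_i\|$. Xie and Jiang (2021) prove two facts.

- The operator $\Pi\mathcal T$ is the Bellman optimality operator of an MDP that satisfies Assumption 1 with the same $\mu$ and constants (their Lemmas 3 and 6).
- From $D,f_i,f_j$ one can compute $\widehat E_{ij}$ such that $|\widehat E_{ij}-E_{ij}|\le\xi$ with probability $1-\delta$, using $\tilde O((V_{\max}/\xi)^4\ln(1/\delta))$ samples (their Lemmas 9–11).

Write $e_i=\|f_i-Q^\star\|$. Lemma 1(a) gives
$$E_{ij}\le\|f_i-\Pi f_i\|+\|f_i-\mathcal Tf_i\|\le\xi+\Lambda e_i.\tag{6}$$
Applying Lemma 1(b) to both functions in the MDP of $\Pi\mathcal T$ gives
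$$\|f_i-f_j\|\le\tfrac\Lambda2(E_{ij}+E_{ji}).\tag{7}$$

**The tournament.** Draw $u$ uniformly from $\{1,\dots,\lceil2m/\eta\rceil\}$ and set $\theta=\epsilon V_{\max}(4\Lambda^2)^{-u}$. Let $\xi$ be one quarter of the smallest possible $\theta$. An edge $\{i,j\}$ with $i<j$ eliminates $j$ if $\widehat E_{ij}\le\theta$, and eliminates $i$ otherwise. Both endpoints can compute this outcome. Eliminated slots get score $2$. The other slots get independent uniform scores in $[0,1]$.

**Analysis.** Choose $n$ so that all the estimates are $\xi$-accurate with probability $1-\eta/2$. This $n$ depends only on $(m,C,\gamma,\epsilon,\eta)$. The intervals $(\theta/(4\Lambda),\Lambda\theta]$ are disjoint for different $u$. So with probability at least $1-\eta/2$, the chosen interval contains none of $e_1,\dots,e_m$. Suppose both events hold.

Let $i$ be the smallest slot with $e_i\le\theta/(4\Lambda)$. It exists by realizability, and $f_i$ is $\epsilon$-good by Lemma 1(c). By (6), $E_{ij}\le\theta/2$ for every $j$. Hence $\widehat E_{ij}\le\theta$, and $i$ wins against every neighbor $j>i$.

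If a neighbor $j<i$ had $\widehat E_{ji}\le\theta$, then (7) and $\Lambda\ge2$ would give
$$e_j\le\frac{\theta}{4\Lambda}+\frac\Lambda2\Big(\frac{5\theta}4+\frac\theta2\Big)\le\Lambda\theta.$$
Since $e_j$ avoids the chosen interval, this forces $e_j\le\theta/(4\Lambda)$, contrary to the choice of $i$.

Thus $i$ survives. There are at most $\alpha(G)$ survivors, so $i$ is returned with conditional probability at least $1/\alpha(G)$. $\square$

## 8 Discussions and Conclusions

### 8.1 Consequences for Model Selection

Any procedure that assesses candidates separately is a validation loss. Examples include fitting an auxiliary regression for each candidate, maximizing over a critic class chosen independently of the other candidates, and estimating $J(\pi_f)$ off-policy from $f$ and the data. Theorem 2 with $t=m$ applies to all of these.

Such scores cannot reliably produce a shortlist either. Replace "first" by "among the first $k$" in Definition 2, Proposition 5 and Lemma 8. The same proofs then give an instance on which the $k$ best-scoring candidates include a good one with probability at most $k/t+\eta$.

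By Turán's theorem, a graph with $e$ edges has $\alpha(G)\ge m^2/(2e+m)$. So $e$ comparisons can guarantee success probability at most $(2e+m)/m^2$. When the graph is a union of equal disjoint cliques, this is approached with polynomially many samples by running BVFT on one random clique.

### 8.2 On the Sample Size and the Coverage

The threshold $\sqrt{|\mathcal S|}$ is tight for uniform $\mu$, because repeated state-action pairs allow double sampling (Baird, 1995). A group of $O(\sqrt{|\mathcal S||\mathcal A|})$ samples contains a repeated pair with probability at least $1/2$. By symmetry, the first repeated pair is uniform. The product of its two temporal-difference errors is bounded by $V_{\max}^2$ and is unbiased for $\|f-\mathcal Tf\|^2$. By Hoeffding's inequality and Lemma 1, averaging over $O(\Lambda^8\epsilon^{-4}\ln(m/\delta))$ groups gives a validation loss that succeeds with probability $1-\delta$.

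Theorem 4(a) covers every $\gamma>0$ and every $C_{\mathcal S}>1$. In the two boundary cases, $\gamma=0$ and $C_{\mathcal S}=1$, the function $Q^\star$ equals $R$ plus a constant. The empirical variance of $f(s,a)-r$ is then a valid loss. So, under Assumption 1, reliable validation losses with sample size independent of $|\mathcal S|$ exist only at the parameters that force the problem to be a contextual bandit.

### 8.3 Conclusions

The all-pairs structure of BVFT is necessary among tournaments with a fixed schedule. Three questions remain open.

- Can the factor $3^t$ in Theorem 2 be removed? Can the sample size in Theorem 3, which our proof makes exponential in $m/\eta$, be polynomial for every graph?
- A knockout tournament chooses later comparisons from earlier outcomes and falls outside Definition 1. What is the trade-off between rounds and comparisons?
- With full trajectories and known logging probabilities, importance sampling gives a validation loss whose cost is exponential in the horizon. Is there one with polynomial cost under Assumption 1?

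## Appendix A: Proof of Lemma 1

Let $\pi(s)$ maximize $|f-Q^\star|(s,\cdot)$. Then $|V_f-V_{Q^\star}|(s)\le|f-Q^\star|(s,\pi(s))$. If $s$ is drawn from $d_0$ or from any mixture of transition distributions, the law of $(s,\pi(s))$ is at most $C\mu$. This proves (a).

Let $u$ be the supremum of $\|f-Q^\star\|_{L_2(\nu)}$ over distributions $\nu\le C\mu$. Write $f-Q^\star=(f-\mathcal Tf)+(\mathcal Tf-\mathcal TQ^\star)$. The same observation and Jensen's inequality give $u\le\sqrt C\|f-\mathcal Tf\|+\gamma u$, which proves (b).

For (c), use the performance-difference identity
$$J(\pi^\star)-J(\pi_f)=\sum_{k\ge0}\gamma^k\,\mathbb E_{\pi_f}\big[V_{Q^\star}(s_k)-Q^\star(s_k,\pi_f(s_k))\big].$$
Each bracket is at most $2|f-Q^\star|(s_k,\pi(s_k))$, whose mean is at most $2\sqrt C\|f-Q^\star\|$. $\square$

## Appendix B: Proof of Theorem 4

### B.1 Negative Result: Almost Perfect Coverage

Put
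$$\beta=\min\{C_{\mathcal S}-1,1\}/15,\qquad k=\lceil1/(\beta\gamma)\rceil,\qquad N=4k+1.$$
Take $\Omega=\mathbb Z_{4N}$, split by parity, with blocks $\{j,j+1\}$ and winner $j$. This design has value $1-1/(4N)$. We construct a $(1+14\beta)$-template for it.

**A closed walk.** Let $(\zeta_i)_{i\in\mathbb Z_{4N}}$ climb from $0$ to $N$ in unit steps, rest for $N$ steps, descend to $0$ in unit steps, and rest for $N$ steps. Attach a number $b_i$ to the step $(\zeta_i,\zeta_{i+1})$. It is $-1$ on the climb and $+1$ on the descent. On the upper rest it runs through $-1+2l/(N+1)$ for $l=1,\dots,N$. On the lower rest it runs through the same values in reverse.

Then $|b_{i+1}-b_i|\le2/(N+1)$. Moreover, the average of $b_i$ over the steps equal to $(u,v)$ is $u-v$.

**Current labels.** Draw $i$ uniformly, and choose one of three modes with equal probability.

1. Set $z_j=\zeta_{i+j}$, $h_j=b_{i+j}$ and $g_0=0$.
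2. Set $z_j=\zeta_i$ for even $j$ and $z_j=\zeta_{i+1}$ for odd $j$. Set $h=0$ and $g_0=\zeta_i+\zeta_{i+1}$.
3. Set $g_0$ and all the $z_j$ equal to one uniform element of $\{0,\dots,N\}$. Set $h=0$.

The walk takes the steps $(u,v)$ and $(v,u)$ equally often, so modes 1 and 2 give $(z_j,z_{j+1})$ the same law. Given that this pair is $(u,v)$, the mean of $g_0+h_j$ is $u-v$ in mode 1, $u+v$ in mode 2, and $u$ in mode 3. Therefore
$$\mathbb E[g_0+h_j\mid z_j,z_{j+1}]=z_j.\tag{8}$$
Also $\mathbb Ez_j=N/2$, and every pair of labels $(u,v)$ with $|u-v|\le1$ has probability at least $1/(6N)$.

**Next labels.** With probability $1-\beta$, let $z'$ be an independent copy of $z$. Otherwise, draw $U$ uniformly from $[k,3k)$ and set
$$z'_j=\lfloor U+h_j/(\beta\gamma)\rfloor.$$
In the second branch the labels lie in $\{0,\dots,N\}$. Consecutive labels differ by at most $1$, because $2k/(N+1)<1$. Any given pair has conditional probability at most $1/(2k)$. So (T2) holds with
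$$K=1-\beta+3\beta N/k\le1+14\beta<C_{\mathcal S}.$$

For every real $x$ we have $\mathbb E\lfloor U+x\rfloor=2k+x-\frac12$. Hence $\gamma\,\mathbb E[z'_j\mid z,h,g_0]=h_j+c_0$, for a constant $c_0$ that does not depend on $j$. With $g=g_0-c_0$, equation (8) gives (T1).

Since $N$ is odd, centering at $N/2$ gives the pair $(-\frac12,\frac12)$ positive probability, so (T3) holds. Proposition 5 with $\eta=1/(8N)$ now yields failure probability at least
$$\frac1{8N}\ge\frac1{40k}\ge\frac{\beta\gamma}{80}=\frac{\gamma\min\{C_{\mathcal S}-1,1\}}{1200}.\qquad\square$$

### B.2 Positive Result: Small $\gamma^2C$

We use correlated sampling (Kleinberg and Tardos, 2002; Holenstein, 2007): on a finite set, one shared seed determines a sample $X_p\sim p$ for every distribution $p$, in such a way that $\Pr(X_p\ne X_{p'})\le2\operatorname{TV}(p,p')$.

**The loss.** Rescale rewards and values so that $V_{\max}=1$. Each target $y^f=r+\gamma V_f(s')$ then lies in $[0,1]$. Let $T$ be minimal with $2^T\ge2W\Lambda^2/\epsilon^2$. Split the data into batches of size $2^i$, for $i=0,\dots,T$.

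In each batch, use correlated sampling to draw a vector $\tilde y^f$ whose entries are independent, lie in $\{-2,2\}$, and have means $y^f$. Let $\ell_i(f)$ be the sum of $(f(s,a)-\tilde y^f)^2$ over batch $i$. With independent uniform $U_i\in[0,1]$ taken from the seed, define
$$L(f)=\big(\lfloor\ell_i(f)/W+U_i\rfloor\big)_{i=0}^T,$$
ordered lexicographically starting from $i=0$.

**Analysis.** Let the candidates be $Q^\star$ and $f$. Put $e=\|f-Q^\star\|$ and $x_i=2^ie^2$. If $e\le\epsilon/\Lambda$, both candidates are $\epsilon$-good. Otherwise, let $i^*\le T$ be the first index with $x_i\ge2W$. Since $x_0\le1$, we have $x_{i^*}<4W$.

Define
$$Y_i=\sum_{\text{batch }i}\big[(f-\tilde y^{Q^\star})^2-(Q^\star-\tilde y^{Q^\star})^2\big].$$
The summands are independent, have mean $e^2$, and are bounded in absolute value by $6|f-Q^\star|$. So $\mathbb EY_i=x_i$ and $\operatorname{Var}Y_i\le36x_i$. We have $L(Q^\star)<L(f)$ unless one of the following events occurs.

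1. *The vectors $\tilde y^f$ and $\tilde y^{Q^\star}$ differ in some batch $i\le i^*$.* Each entry equals $2$ with probability in $[1/2,3/4]$, so it contributes at most $(y^f-y^{Q^\star})^2/3$ to the KL divergence. By Pinsker's inequality, Jensen's inequality and Lemma 1(a), the vectors differ in batch $i$ with probability at most $\gamma\sqrt{Cx_i}$. The sum over $i\le i^*$ is at most $7\gamma\sqrt{CW}=7/W$.

2. *$Y_{i^*}<W$.* By Chebyshev's inequality, this has probability at most $144/x_{i^*}\le72/W$.

3. *For some $i<i^*$, adding $Y_i$ to $\ell_i(Q^\star)$ lowers its rounded value.* For one $i$, this has probability at most $\mathbb E(Y_i)_-/W$, where $(\cdot)_-$ denotes the negative part. The inequalities $(Y_i)_-\le|Y_i-x_i|$ and $(Y_i)_-\le(Y_i-x_i)^2/(4x_i)$ give $\mathbb E(Y_i)_-\le\min\{6\sqrt{x_i},9\}$. The $x_i$ double at each step and stay below $2W$, so these probabilities sum to $O(W^{-1}\ln W)$.

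The total failure probability is $O(W^{-1}\ln W)$, and $n=2^{T+1}-1=O(W\Lambda^2/\epsilon^2)$. $\square$
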